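# Optimal Network Topology Design in Composite Systems Is Polynomial on Symmetric Neighbor Graphs of Bounded Independence Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of making a composite system structurally controllable with the fewest interconnections, when each agent may send state information only to prescribed neighbors. Moothedath, Chaporkar and Joshi proved that it is NP-hard and gave a 2-optimal algorithm. For general agents they left its complexity open even when all agents are neighbors.

We solve the problem exactly in polynomial time on all symmetric neighbor graphs of bounded independence number $\alpha$. The number, dimensions and sparsity patterns of the agents are arbitrary, and the degree of the polynomial depends only on $\alpha$. For the complete graph, one minimum cost flow suffices. On every symmetric neighbor graph we find, in time polynomial in the input alone, a design with at most $2\alpha-1$ interconnections more than the optimum. This linear dependence on $\alpha$ is necessary unless P = NP. Exact polynomial-time solvability also holds with arbitrary one-way neighbor constraints, provided the agents are given in a bounded number of fully connected teams.

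## I. Introduction

An agent in a large network is often uncontrollable from its own inputs and must receive states of other agents. Each transmitted state costs bandwidth and discloses information, and range limits who can transmit to whom. The designer therefore wants a smallest set of permitted interconnections that makes the whole system structurally controllable.

Moothedath, Chaporkar and Joshi [1] formulated this problem and proved that it is NP-hard. Their reduction uses very simple agents on an arbitrary neighbor graph. The known exact algorithms need both a complete neighbor graph and special agents [2], [3]. This leaves two questions.

1. Can the internal structure of the agents alone make the problem hard?
2. Which guarantees on the neighbor graph make it tractable for all agents?

The first is raised in [1, Section V-C]. We answer it in the negative, and show that a much weaker guarantee than completeness is enough. It suffices that communication is two-way and that, for some fixed $h$, any $h$ agents include two neighbors. Our results, all for arbitrary structured agents, are as follows.

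- We define the *exchange number* $\rho$ of a directed neighbor graph and solve the problem exactly in time $n^{O(\rho^2)}$, where $n$ counts states and inputs (Theorem V.2).
- We deduce polynomial solvability on symmetric graphs of bounded independence number $\alpha$. This covers any number of agents with a common communication radius in a fixed planar region. It also classifies all families of symmetric graphs closed under deleting agents and adding neighbors: only the family of all graphs is hard (Corollary V.3).
- On all symmetric graphs we obtain additive error $2\alpha-1$ in polynomial time, and prove that this is optimal up to a constant factor unless P = NP (Theorems V.9 and V.10).
- We solve the complete case in time $O(n^3)$ (Theorem V.11).
- We allow arbitrary one-way constraints between a bounded number of given, fully connected teams (Theorem VI.1).

Section II reviews earlier work. Sections III and IV give the formulation and the tools that we cite. Section V proves the main results, Section VI gives extensions, and Section VII concludes.

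## II. Related Work

For a complete neighbor graph, the problem was solved for structurally identical agents in [2] and for irreducible agents in [3]. With constrained neighbors, the best guarantee that we know in the literature is the factor 2 of [1]. Zhang and Zhou [4] obtained the same factor for weighted link insertion. Unrestricted edge addition is polynomial [5], but it permits edges inside an agent, which are forbidden here. Numerically specified subsystems are studied in [6].

The problem contains minimum path cover, with no change in $\alpha$ (see the proof of Theorem V.10). Fomin et al. [7] recently proved that path cover and Hamiltonicity in undirected graphs are fixed-parameter tractable in $\alpha$. For those problems their running time is better than ours. Their theorem does not directly apply here, because an agent may have to be visited many times and its copies are pairwise nonadjacent. The numbers of visits must also be optimized, together with links that serve only accessibility. Connected flows with repeated visits are studied for small vertex cover and small treewidth in [8].

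Several ingredients of our proofs have earlier sources. Matchings that reward hitting source components appear in [2], [9], [10]. Fixing a connecting subgraph and completing it by a flow goes back to [11]. Cycle patching is classical [12], and reserving a small set to take in leftover pieces is the idea of the absorbing method [13]. Our main step is to show that an optimal design contains a small set of links which both absorbs all remaining cycles and forces its own accessibility.

## III. Problem Formulation

There are $k$ agents $S_i=(\bar A_i,\bar B_i)$, with $\bar A_i\in\{0,\star\}^{n_i\times n_i}$ and $\bar B_i\in\{0,\star\}^{n_i\times m_i}$. Each $\star$ is an independent parameter. Let $X$ and $U$ be the sets of all states and all inputs, and put $n=|X|+|U|$. We write $[x]$ for the index of the agent containing $x$. An agent with $\bar B_i\ne0$ is a *leader*.

The *neighbor graph* $G$ has vertices $1,\dots,k$, and an arc $(i,j)$, $i\neq j$, when $S_i$ may send to $S_j$. It is *symmetric* if the reverse of every arc is an arc. We then regard it as undirected, and $\alpha$ denotes the largest number of pairwise nonadjacent agents.

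A *link* is a pair $(y,x)$ of states such that $([y],[x])$ is an arc, called the arc of the link. Its *tail* is $y$ and its *head* is $x$. Establishing it puts a $\star$ in row $x$ and column $y$ of the composite state matrix, whose diagonal blocks are the $\bar A_i$. The input matrix is $\mathrm{diag}(\bar B_1,\dots,\bar B_k)$. A set of links is *feasible* if the resulting pair is structurally controllable, that is, has a controllable numerical realization.

**Problem III.1** ([1]). Find a feasible set of links of minimum cardinality $\Delta$.

As in [1], we assume that the set of all links is feasible. We also assume that $G$ has an arc, since otherwise $\Delta=0$.

## IV. Preliminaries

Let $D$ be the digraph on $X\cup U$ with an edge $(v,x)$ whenever some $\bar A_i$ or $\bar B_i$ has a $\star$ in row $x$ and column $v$. Its edges are called *internal*. A *cover* is a set of internal edges and links in which every state is the head of exactly one edge and no two edges share a tail.

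**Proposition IV.1** ([14], [15]). A set $F$ of links is feasible if and only if $D+F$ contains a cover and every state is reachable from $U$ in $D+F$.

A cover consists of disjoint cycles and *stems*, which are paths starting at inputs. A cycle containing a link is a *ring*. Every ring has at least two links. A *strand* is a stem or a ring. Deleting the links of a strand leaves paths, possibly single vertices, called *segments*. Each segment lies in one agent.

A *source* is a strongly connected component of $D$ that consists of states and is entered by no edge of $D$ from outside. Every state is reachable in $D$ from an input or a source, and every non-leader contains a source. Our feasibility assumption implies that every agent is reachable in $G$ from a leader, and that every agent containing a source has an in-neighbor.

**Proposition IV.2.**

1. ([16]) Every two-coloring of the pairs of a set of size $\binom{2a}{a}$ has a monochromatic subset of size $a+1$.
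2. ([17]) If a nonempty graph has a unique perfect matching, some edge of that matching is a bridge.
3. ([18]) The symmetric traveling salesman problem with distances 1 and 2 is NP-hard to approximate within any constant factor below $741/740$.

## V. Main Results: Exact and Additive Algorithms

### A. Complexity Results

**Definition V.1.** Arcs $(i,j)$ and $(i',j')$ are *exchangeable* if

- (a) $(i,j')$ and $(i',j)$ are arcs, or
- (b) $G$ is symmetric, and $(i,i')$ and $(j,j')$ are arcs.

Links are exchangeable if their arcs are. The *exchange number* $\rho$ is the largest size of a set of pairwise non-exchangeable arcs.

Arcs with the same head or the same tail are exchangeable. So any set of pairwise non-exchangeable links also has size at most $\rho$. If $G$ is symmetric, any two arcs sharing an agent are exchangeable, and reversing an arc does not affect the relation.

**Theorem V.2.** For arbitrary agents and any neighbor graph of exchange number $\rho$, Problem III.1 can be solved exactly in time $n^{O(\rho^2)}$.

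The proof occupies the next three subsections. We first give the consequences.

**Corollary V.3.** Let $G$ be symmetric.

1. We have $\rho<\binom{2\alpha}{\alpha}$. Hence Problem III.1 is polynomial for each fixed $\alpha$.
2. Let $\mathcal G$ be a class of undirected graphs closed under isomorphism, vertex deletion and edge addition. Problem III.1 is NP-hard on $\mathcal G$ if $\mathcal G$ contains all graphs, and polynomial otherwise.
3. Let the agents be points in the plane that are neighbors exactly when their distance is at most $r$. If they occupy $q$ cells of a square grid of side $r/\sqrt2$, then Problem III.1 is solvable in time $n^{O(q^2)}$.

*Proof.* 1) Pairwise non-exchangeable arcs share no agents. For any two of them, either the tails or the heads are nonadjacent. Color the pair accordingly and apply Proposition IV.2(1).

2) If $\mathcal G$ omits a graph on $h$ vertices, then no member has an independent set of size $h$, and part 1 applies. Hardness on all graphs is proved in [1], and also follows from Theorem V.10.

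3) Each cell is a clique, so two arcs with ends in the same unordered pair of cells are exchangeable. A cell is joined to at most 24 other cells. Thus $\rho\le q+12q$. ∎

### B. A Flow Relaxation

Some links are needed only for accessibility. We record their heads and choose their tails later.

**Definition V.4.** A *plan* is a pair $(M,Q)$, where $M$ is a cover and $Q\subseteq X$, such that every source contains a state of $Q$ or the head of a link of $M$. Its *cost* is $|Q|$ plus the number of links in $M$. Its *active* vertices form the smallest set $W\supseteq U$ satisfying:

- (A1) if the tail of an internal edge or of a link of $M$ is in $W$, so is its head;
- (A2) if $x\in Q$ and $W$ contains a state of an in-neighbor of $[x]$, then $x\in W$.

The plan is *valid* if all states are active. The minimum cost of a plan, valid or not, is denoted by $\lambda$.

The vertices of a strand are either all active or all inactive. We call the strand *live* or *dead* accordingly. Stems are always live.

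**Lemma V.5.** A feasible set $F$ yields a valid plan of cost at most $|F|$. A valid plan $(M,Q)$ yields a feasible set consisting of the links of $M$ and at most one further link into each state of $Q$. Hence $\Delta$ is the minimum cost of a valid plan, and $\lambda\le\Delta$.

*Proof.* Given $F$, take a cover $M$ in $D+F$, and let $Q$ be the set of heads of $F\setminus M$. Every source is entered by a link of $F$, so this is a plan. Every path from $U$ in $D+F$ stays in the active set, so the plan is valid.

Conversely, generate the active set of a valid plan one vertex at a time. Whenever (A2) adds $x$ because of a state $y$, establish the link $(y,x)$. Together with the links of $M$, these links satisfy Proposition IV.1. ∎

**Lemma V.6.** A plan without dead rings is valid. If a plan has dead rings, their number can be reduced by adding one state to $Q$.

*Proof.* Call an agent *lit* if it has an active state. Leaders are lit.

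Suppose some agent is not lit. Then there is an arc $(i,j)$ with $i$ lit and $j$ not lit. Agent $j$ is not a leader, so it contains a source. By (A2) this source misses $Q$, so it contains the head of a link of $M$. That head lies on a dead ring, and adding it to $Q$ makes the ring live.

Now suppose all agents are lit. If there is a dead ring, add the head of any of its links to $Q$. If there is none, then all link heads are active. Each state of $Q$ in a source is also active, because its agent has an in-neighbor. Thus every source has an active state, and the plan is valid. ∎

**Lemma V.7.** Let $R$ be a set of links, $Q_0\subseteq X$, and $E$ a set of arcs. Consider the plans with $R\subseteq M$ and $Q_0\subseteq Q$ in which every link of $M\setminus R$ has its arc in $E$. In time $O(n^3)$ we can find a cheapest such plan or report that none exists.

*Proof.* If two links of $R$ share a head or a tail, there is no such plan. Otherwise call a source *open* if it contains no state of $Q_0$ and no head of $R$. Build a network with the following nodes:

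- $v^+$, with supply at most 1, for each $v\in X\cup U$ that is not a tail of $R$;
- $x^-$, with demand 1, for each state $x$ that is not a head of $R$;
- one node for each agent and one for each open source.

Include the following connections whenever both end nodes exist:

- $v^+\to x^-$, of cost 0, for each internal edge $(v,x)$;
- $y^+\to j$, of cost 1, for each state $y$ with $([y],j)\in E$;
- $[x]\to x^-$, of cost 0, for each state $x$;
- $j\to C$, of cost $-1$ and capacity 1, for each open source $C$ of agent $j$;
- $C\to x^-$, of cost 0, for each state $x$ of an open source $C$.

Given an integral flow meeting the demands, pair the units entering and leaving each agent node. This gives links, which together with $R$ and the internal edges used form a cover. Form $Q$ by adding to $Q_0$ one state from each open source whose node carries no flow. The plan costs the flow cost plus $|R|+|Q_0|+s$, where $s$ is the number of open sources.

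Conversely, given a plan, route its cover through the network. Send one unit through the node of each open source that contains a link head. Every other open source meets $Q\setminus Q_0$, so the same expression is at most the cost of the plan.

The network is acyclic and has $O(n)$ nodes. At most $n$ shortest path augmentations give a minimum cost integral flow in time $O(n^3)$. ∎

### C. Merging Rings

A cover $M'$ is a *coarsening* of $M$ if:

- the two covers have the same internal edges and the same link heads;
- every vertex on a stem of $M$ is on a stem of $M'$;
- the vertices of each ring of $M$ lie all on one ring of $M'$, or all on stems of $M'$.

This relation is transitive. If $(M,Q)$ is a plan, then $(M',Q)$ is a plan of the same cost, and

$$\text{the two ends of each link of }M\text{ are both active or both inactive in }(M',Q).\tag{1}$$

By (1), the active set of $(M',Q)$ satisfies (A1) and (A2) for $(M,Q)$. So coarsening never shrinks the active set, and it preserves validity.

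**Lemma V.8.** Let $C$ be a ring and $C'$ another strand.

1. If links $e\in C$ and $e'\in C'$ are exchangeable, there is a coarsening that replaces $C$ and $C'$ by one strand. It replaces $e,e'$ by two new links. In case (a) of Definition V.1 nothing else changes. In case (b), each other link of $C$ is replaced by a link with the reverse arc.
2. If $C$ and $C'$ both have links at some agent, they can be merged by case (a) so that the two new links have the same arcs as the two removed links.

*Proof.* 1) Let the segments of $C$ be $\sigma_1,\dots,\sigma_p$ in order, with $e$ leading from $\sigma_p$ to $\sigma_1$. Delete $e$ and $e'$. Insert these segments between the tail and the head of $e'$, linking the last state of each segment to the first state of the next. Use the order $\sigma_1,\dots,\sigma_p$ in case (a), and $\sigma_p,\dots,\sigma_1$ in case (b). Every segment keeps its own direction. Definition V.1 permits the first and last links, and symmetry permits the others in case (b).

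2) Let $e'$ be a link of $C'$ at the common agent. The ring $C$ both enters and leaves that agent. So it has a link $e$ whose arc has the same head or the same tail as the arc of $e'$. Apply case (a). ∎

### D. Exact Algorithm

Merging alone need not remove all dead rings from a cheapest plan. The algorithm therefore prescribes a few links, and permits only those further links that can be exchanged with many prescribed ones.

We track links by *labels*. Initially each link is its own label. In a merge by Lemma V.8(2), each new link takes the label of a removed link with the same arc, so both labels survive. In a merge by Lemma V.8(1), the labels of $e,e'$ are *spent*, the two new links are unlabeled, and reversed links keep their labels. Thus a labeled link always lies on the same strand as the two ends of its label. It also has the same arc as its label, up to reversal when $G$ is symmetric.

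**Algorithm 1.** Compute $\rho$ by exhaustive search and put $t=4\rho$. Enumerate all disjoint link sets $K,K'$ and all $Q_0\subseteq X$ with $|K|,|Q_0|\le10\rho^2$ and $|K'|\le20\rho^2$. For each choice, do the following.

- *Flow step.* Let $E$ be the set of arcs exchangeable with at least $t$ links of $K$. Apply Lemma V.7 with $R=K\cup K'$ to obtain $(M,Q)$. Skip this choice if there is no such plan.
- *Stage 1.* Apply Lemma V.8(2) as long as possible.
- *Stage 2.* On each ring having a link with a label outside $K$, mark one such link as its *port*. While two rings have exchangeable ports, merge them at their ports, and make one of the two new links the port of the new ring.
- *Stage 3.* While a link of a dead ring is exchangeable with a link of a live strand, merge at these links.

Take the cheapest valid plan obtained and convert it by Lemma V.5.

**Proof of Theorem V.2.** The running time is $n^{O(\rho^2)}$, and every valid plan costs at least $\Delta$. We exhibit a choice that ends in a valid plan of cost at most $\Delta$.

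*Step 1: the choice.* Let $(M^*,Q^*)$ be a valid plan of cost $\Delta$. By Lemma V.8 we may assume that links on different rings are never exchangeable. Then $M^*$ has at most $\rho$ rings.

Let $L^*$ be the set of links of $M^*$. Let $F^*$ be the feasible set given by Lemma V.5, and put $J^*=F^*\setminus L^*$. The heads of $J^*$ lie in $Q^*$.

Order $F^*$ by the distance from $U$ to the tail in $D+F^*$, breaking ties arbitrarily. For each link $e$, fix a shortest path from $U$ to its tail. The last link on this path, if there is one, is the *parent* of $e$. The parent precedes $e$. The tail of $e$ is reachable in $D$ from the head of its parent, or from $U$ if it has no parent.

Scan $F^*$ in this order, and declare a link *primary* if either

- it is in $L^*$ and is exchangeable with fewer than $t$ earlier primary links of $L^*$, or
- it is in $J^*$ and is exchangeable with no earlier primary link of $J^*$.

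Greedy coloring splits the primary links of $L^*$ into $t$ sets of pairwise non-exchangeable links. So there are at most $t\rho$ of them. There are at most $\rho$ primary links in $J^*$.

Call the primary links and their parents *essential*. There are at most $2(t\rho+\rho)\le10\rho^2$ essential links. Let $K$ be the set of essential links in $L^*$, and let $Q_0$ be the set of heads of essential links in $J^*$. For each agent incident with $K$, put into $K'$ one link of $L^*\setminus K$ at that agent, if one exists.

Algorithm 1 considers this choice. Every link of $L^*\setminus K$ is non-primary, so its arc is in $E$. Hence $(M^*,Q^*)$ meets the constraints of the flow step, and the plan $(M,Q)$ found there costs at most $\Delta$. Moreover,

$$\text{every link of }M\setminus K\text{ is exchangeable with at least }t\text{ links of }K.\tag{2}$$

*Step 2: at most $2\rho$ rings are dead after Stage 2.* At that time the ports are pairwise non-exchangeable, so at most $\rho$ rings have a port.

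Let $C$ be a ring without a port. It has not changed since Stage 1 ended, and its set $Z$ of labels is contained in $K$. Let $i$ be an agent incident with $Z$. Since Stage 1 has ended, every link of $M$ at $i$ belongs to $Z$. In particular, $K'$ has no link at $i$. By the choice of $K'$, neither does $L^*\setminus K$. As $K\subseteq M$, every link of $L^*$ at $i$ therefore belongs to $Z$.

Consecutive links of a strand share an agent. So $Z$ contains all links of any strand of $M^*$ that it meets. If such a strand is a stem, the tail of its first link is reachable from $U$ in $D$. This tail lies on $C$, so $C$ is live.

Thus the labels of each dead ring without a port include all links of a ring of $M^*$. Different rings have disjoint label sets, so there are at most $\rho$ such dead rings.

*Step 3: few labels of $K$ are spent.* Suppose, for a contradiction, that a dead ring remains after Stage 3. From now on, activity refers to this final plan.

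Each merge in Stage 3 reduces the number of dead rings, so there were fewer than $2\rho$ such merges. Stages 1 and 2 spend no label of $K$. Hence fewer than $t$ labels of $K$ are spent, and each spent one has active ends. It follows that

$$\text{no label on a dead ring is exchangeable with }t\text{ links of }K\text{ that have active ends.}\tag{3}$$

Otherwise one of these $t$ links would be an unspent label on a live strand, and Stage 3 would continue.

*Step 4: the essential links become active.* We prove by induction along the order that every essential link $e$ has an active head, and that every primary link also has an active tail.

Suppose $e$ is primary. Its parent, if any, is an earlier essential link and so has an active head. Therefore the tail of $e$ is active. Its head is active by (1) if $e\in L^*$, and by (A2) if $e\in J^*$.

Suppose $e\in L^*$ is not primary. It is exchangeable with $t$ earlier primary links of $K$, whose ends are active. If the label $e$ is spent, its ends are active by Step 3. If not, it lies on a live strand by (3).

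Suppose $e\in J^*$ is not primary, and let $(i,j)$ be its arc. It is exchangeable with an earlier primary link, with arc $(i',j')$, whose ends are both active. By Definition V.1, $i'$ or $j'$ is an in-neighbor of $j$. The head of $e$ lies in $Q_0$, so it is active by (A2).

This completes the induction. By (1), all links of $K$ have active ends.

*Step 5: conclusion.* After Stage 1, every ring has at least two labeled links, and at most one of them becomes a port. Stage 2 spends only the labels of ports. Stage 3 does not change rings that remain dead. So the remaining dead ring carries a label $e$.

By Step 4, $e\notin K$. Then (2) and Step 4 contradict (3). Hence no dead ring remains, and the final plan is valid by Lemma V.6. ∎

### E. Additive Approximation

Without the enumeration, the running time no longer depends on $\rho$ or $\alpha$, and the loss is additive.

**Theorem V.9.** In time $n^{O(1)}$ one can find a feasible set of size at most $\Delta+\rho$. If $G$ is symmetric, one can find one of size at most $\Delta+\min\{\rho,2\alpha-1\}$.

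*Proof.* Compute a plan of cost $\lambda$, and merge rings by Lemma V.8 as long as possible. At most $\rho$ rings remain. By Lemmas V.6 and V.5, at most one further link per ring gives a feasible set.

If $G$ is symmetric, we merge further before adding these links. Choose one link from each ring. Their arcs form a matching of $G$. Let $H$ be the subgraph induced by its ends.

If $H$ has a second perfect matching, we can find an alternating cycle in polynomial time. Delete the chosen links that correspond to edges of this cycle. As in Lemma V.8, each opened ring can be arranged as a path between its two end agents in either direction. The other edges of the alternating cycle join these paths into one ring. This is a coarsening with fewer rings. Repeat the procedure until there is no ring or the perfect matching of $H$ is unique.

It remains to show that a graph with a unique perfect matching of size $m\ge1$ has an independent set of size at least $(m+1)/2$. We use induction, the case $m=1$ being clear. Let $uv$ be a bridge in the matching, given by Proposition IV.2(2).

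If $u$ or $v$ is a leaf, delete both, apply induction, and add the leaf. This gives at least $m/2+1$ vertices. Otherwise, deleting $u$ and $v$ leaves two nonempty parts with no edge between them. They have unique perfect matchings of sizes $a$ and $b$, where $a+b=m-1$. Induction gives at least $(a+1)/2+(b+1)/2=(m+1)/2$ vertices.

So at most $2\alpha-1$ rings remain. ∎

**Theorem V.10.** Let $0\le\varepsilon<1/740$. Unless P = NP, no polynomial-time algorithm finds a feasible set of size at most $\Delta+\varepsilon\alpha$ on all symmetric instances.

*Proof.* Take a traveling salesman instance on $m$ cities with distances 1 and 2. Let $H$ be the graph of pairs at distance 1. Make each city an agent with one state, no internal edge and no input. Add a leader adjacent to all cities. It has one input $u$, states $z_0,\dots,z_m$, and internal edges $(u,z_0)$, $(z_0,z_j)$ and $(z_j,z_j)$ for $1\le j\le m$. Neighbors among the cities are given by $H$, so $\alpha=\alpha(H)\le m$.

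A partition of $H$ into paths $P_1,\dots,P_p$ gives the stem
$$u,\ z_0,\ P_1,\ z_1,\ P_2,\ \dots,\ z_{p-1},\ P_p.$$
The other $z_j$ are covered by their loops. This design is feasible and has $m+p-1$ links. Taking the paths from an optimal tour, of length $T\ge m$, shows that $\Delta\le T$.

Conversely, a feasible set of size $c$ gives a valid plan $(M,Q)$ with $m+\ell+|Q|\le c$, where $\ell$ links of $M$ enter the leader. At most $\ell+1$ links of $M$ leave the leader. Every ring avoiding the leader must meet $Q$. So $M$ gives a partition of $H$ into at most $\ell+1+|Q|$ paths, and hence a tour of length at most $c+1$.

If $c\le\Delta+\varepsilon\alpha$, this length is at most $(1+\varepsilon+1/m)T$. Instances with bounded $m$ can be solved directly, so Proposition IV.2(3) gives P = NP. ∎

### F. Special Case: Complete Neighbor Graph

In the case left open in [1], the relaxation is exact. The proof moves a link to the free end of a stem, as was done for identical agents in [2, Lemma 3.6].

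**Theorem V.11.** If $G$ is complete, then $\Delta=\lambda$ for arbitrary agents, and Problem III.1 can be solved in time $O(n^3)$.

*Proof.* Compute a plan $(M,Q)$ of cost $\lambda$. If $M$ uses no input, take an internal edge $(u,x)$ with $u\in U$ and substitute it for the edge of $M$ entering $x$. Since $x$ is in no source, the result is a plan of no greater cost. So we may assume that some stem ends at a state $s$.

Every ring has link heads in at least two agents. It therefore has a link $(y,x)$ with $[x]\ne[s]$. Replacing this link by $(s,x)$ appends the ring to the stem at no cost. Repeat with the new end of the stem until no ring remains. Lemmas V.6 and V.5 finish the proof. ∎

### G. Illustrative Example

Let $G$ consist of the triangles $\{1,2,3\}$ and $\{1,4,5\}$, so that $\alpha=2$. Let each of $S_2,\dots,S_5$ have one state, no internal edge and no input.

First let $S_1$ have a single state, driven by an input. The stem $1\to2\to3$ and the ring $4\to5\to4$ give $\lambda=4$. A feasible set of four links would be a Hamiltonian path starting at agent 1, and there is none. Thus $\Delta=5$, and the relaxation is already inexact for $\alpha=2$.

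Now let $S_1$ have two states, each with a loop and its own input. The stems $1\to2\to3$ and $1\to4\to5$ give $\Delta=\lambda=4$. The previous plan, with the second state of $S_1$ covered by its loop, also costs 4. Its ring is dead, and Lemma V.8 does not apply to it. Prescribing a link from agent 1 to agent 4 excludes this plan. This is the purpose of the enumeration in Algorithm 1.

## VI. Extensions

### A. One-Way Constraints between Teams

A *team* is a set of agents each of which may send to all the others. With one-way arcs between teams, $\rho$ can be unbounded even for two teams. The next theorem handles this case. It applies, for example, to agents with unequal transmission radii of at least $r$, with the cells of Corollary V.3 as teams.

**Theorem VI.1.** Given a partition of the agents into $q$ teams, with arbitrary arcs between the teams, Problem III.1 can be solved exactly in time $n^{O(q^4)}$.

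*Proof.* Among valid plans of cost $\Delta$, choose $(M^*,Q^*)$ with the fewest links between different teams. Define $L^*$, $J^*$, the order and parents as in the proof of Theorem V.2.

The *type* of an arc or link between different teams is the ordered pair of those teams. A type is *wide* if $L^*$ has $9q$ links of that type, no two sharing an agent.

*Step 1: the wide types form an acyclic digraph.* Suppose they contain a cycle $V_1,\dots,V_r$ of distinct teams, with indices modulo $r$. Choose $3r$ links of each type $(V_j,V_{j+1})$ so that all their ends are in distinct agents. This can be done greedily, since the other types block at most $6r$ of the $9q$ candidates.

Join the stems of $M^*$, if any, into one cycle by auxiliary edges from the end of each stem to the input of the next. Call this cycle and the rings *circuits*. List the links circuit by circuit, each circuit in its cyclic order.

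Scan the list. As soon as three chosen links of one type not yet served have appeared since the last cut, select these three, regard that type as served, and cut the list there. Each cut wastes at most two chosen links of every other unserved type. Since $3r\ge2(r-1)+3$, we obtain three selected links of each type, and the triples lie in disjoint intervals of the list.

Delete the selected links. The affected circuits break into $3r$ paths. Represent each path by an arrow from the team of its first state to the team of its last state. Each $V_j$ then has three entering and three leaving arrows.

There is also an arrow from $V_{j+1}$ to $V_j$ for every $j$. If two consecutive links of the corresponding triple lie on one circuit, the path between them gives this arrow. Otherwise the middle link is the only selected link on its circuit, and the rest of that circuit gives it.

Hence the arrows have an Euler tour. Join the paths along it by links inside teams. These links are permitted, because the ends involved lie in distinct agents. After removing the auxiliary edges, we have a coarsening of $M^*$ with fewer links between teams. This is a contradiction.

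*Step 2: bundles.* For each type that is not wide, take a maximal set of its links in $L^*$ with no shared agents. Call their end agents *hubs*. There are at most $18q^3$ hubs.

A *bundle* is the set of all links at one hub, or the set of all links inside one team. There are at most $19q^3$ bundles. Every link of $L^*$ lies in a bundle or has a wide type.

Suppose that, in some cover, a ring and another strand meet the same bundle. If they have links at a common agent, merge them by Lemma V.8(2). Otherwise the bundle belongs to a team, and their links in it have four distinct end agents. Merge them by case (a) of Lemma V.8(1). In both cases the new strand meets every bundle that either old strand met.

Starting from any plan $(M,Q)$, perform these merges as long as possible. In the final plan, a bundle that meets a ring meets no other strand. Therefore, in that plan,

$$\text{if one link of }M\text{ in a bundle has active ends, then all links of }M\text{ in it do.}\tag{4}$$

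*Step 3: the choice.* Call *primary* the first link of $L^*$ in each bundle that $L^*$ meets. For each team, also call primary the first link of $J^*$ with its head in that team, if there is one. A *passing* link is a link of $L^*$ of wide type.

The *essential* links form the smallest set that contains the primary links and the parent of each of its primary or passing members. By Step 1, a chain of parents has at most $q-1$ consecutive passing links. So there are $O(q^4)$ essential links. Define $K$ and $Q_0$ from them as before.

The algorithm enumerates the hubs, the wide types, $K$ and $Q_0$. It applies Lemma V.7 with $R=K$, allowing the arcs of wide types and the arcs of bundles that meet $K$. It then performs the merges of Step 2, and keeps the cheapest valid result. For the correct choice, $(M^*,Q^*)$ meets the constraints, so the computed plan $(M,Q)$ costs at most $\Delta$.

*Step 4: validity.* We again show by induction that essential links have active heads and primary links have active tails.

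- A primary link or an essential passing link has an active tail, reached from its parent or from $U$. Its head is active by (1) or (A2).
- Any other essential link of $L^*$ shares a bundle with an earlier primary link of $L^*$. Its ends are active by (4).
- For any other essential link $(y,x)\in J^*$, there is an earlier primary link $(y',x')$ with $[x']$ in the team of $[x]$. If $[x']=[x]$, then $[y']$ is an in-neighbor of $[x]$. Otherwise $[x']$ is. So $x$ is active by (A2).

Since the wide types are acyclic, every ring of $M$ has a link in a bundle that meets $K$. By (1) and (4), its vertices are active in the final plan. That plan is valid by Lemma V.6. ∎

### B. Costs at the Receiving State

**Corollary VI.2.** Suppose each link with head $x$ costs $w(x)>0$. Then Theorems V.2, V.11 and VI.1 hold for minimizing total cost, with time measured in arithmetic operations.

*Proof.* Charge a plan $w(x)$ for each link head $x$ and for each $x\in Q$. Lemma V.5 holds with these costs. In Lemma V.7, give $y^+\to j$ cost 0, give $[x]\to x^-$ and $C\to x^-$ cost $w(x)$, and give $j\to C$ cost $-\min_{x\in C}w(x)$. Use a cheapest state of each unused open source. The remaining operations in the three proofs keep $Q$ and create no new link head, so they do not increase the cost. ∎

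## VII. Conclusion

Optimal topology design is polynomial for arbitrary structured agents when the neighbor graph is symmetric with bounded independence number, has bounded exchange number, or comes with a partition into boundedly many teams. In particular, the internal structure of the agents cannot by itself make the problem hard. On all symmetric graphs, the best additive error achievable in polynomial time is of order $\alpha$, unless P = NP. Transposition gives the same results for structural observability.

Except in the complete case, the exponents of our exact algorithms grow with the parameter. We do not know whether running time $f(\alpha)\,n^{O(1)}$ is possible.
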